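# Polynomial games are complete for univariate sum of squares programming

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider the exact solution, in the Turing model, of two-person zero-sum games on the square whose payoff is a polynomial, given by the list of all its rational coefficients. Parrilo reduced these games to conic programs with one univariate nonnegativity constraint and one univariate moment constraint. We prove a converse: feasibility of a rational program with any number of such constraints reduces in polynomial time to the sign of the value of a single polynomial game. No constraint qualification is needed. In particular, these games are at least as hard as exact second-order cone feasibility and PosSLP. Finding the mean of an optimal strategy to within $1/3$ is equally hard. We also construct games of degree $O(K)$, with integer coefficients of polynomial length, whose value is positive but less than $2^{-2^K}$.

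## I. INTRODUCTION

Zero-sum matrix games and linear programs are two forms of the same computational problem. A game can be solved by a linear program, and by the work of Dantzig [6] and Adler [1], a linear program can be solved by a game. The second direction is a lower bound: an exact algorithm for games must be able to solve every linear program.

For games on the square with a polynomial payoff, introduced in [7], the first direction is due to Parrilo [15]. He obtained the value and optimal strategies from one semidefinite program (SDP). This SDP is very special, since it involves only one nonnegative univariate polynomial and one measure on an interval. Moreover, the two basic special cases, matrix games and univariate polynomial minimization, can both be solved exactly in polynomial time. It is therefore reasonable to ask whether the method can be improved to an exact polynomial-time algorithm.

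This paper determines what such an improvement would require. We show that deciding the sign of the value is polynomial-time equivalent to deciding feasibility of programs with *arbitrarily many* univariate sum of squares and moment constraints. These include all second-order cone programs. They also encode PosSLP [2], the problem of deciding whether an integer computed by an arithmetic circuit is positive, for which no polynomial-time algorithm is known to us. Under Turing reductions, the equivalence extends to approximating an optimal strategy with constant accuracy.

The difficulty is that a polynomial cannot be prescribed independently on different subintervals, so constraints placed side by side interfere with each other. We shrink each constraint to an interval of doubly exponentially small length, where the interference is negligible. This length has too many digits to appear in the payoff. Instead, the players produce it as part of an equilibrium of an auxiliary symmetric game.

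Section II defines the problems, reviews earlier work, and proves the reductions. Section III gives examples, including unconditional lower bounds on precision and output size. Section IV treats unions of intervals and a theorem of the alternative, and Section V concludes.

## II. POLYNOMIAL GAMES AND CONIC PROGRAMS

### A. Problem setup

A polynomial game is given by $P\in\mathbb Q[x,y]$. Player 1 picks $x\in[-1,1]$ and maximizes $P$, while Player 2 picks $y\in[-1,1]$ and minimizes it. Polynomials are encoded by listing all their coefficients in binary.

Measures are finite and nonnegative, and $|\mu|$ denotes total mass. A measure used as an argument indicates integration, as in $P(x,\mu)=\int P(x,y)\,d\mu(y)$. The value of the game is
$$\operatorname{val}(P)=\min_{|\mu|=1}\max_x P(x,\mu).$$
By the minimax theorem, the game $P^\dagger(x,y):=-P(y,x)$ has value $-\operatorname{val}(P)$. Also, $\operatorname{val}(P)<0$ exactly when some measure $\mu$, of any mass, satisfies $P(x,\mu)<0$ for all $x$. Hence multiplying the payoff by $W(x)W(y)$, with $W$ positive and continuous, preserves the sign of the value.

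Let $\mathcal P_d$ be the cone of polynomials of degree at most $d$ that are nonnegative on $[-1,1]$. Let $\mathcal M_d$ be the cone of moment vectors, of orders $0,\dots,d$, of measures on $[-1,1]$. These closed cones are dual to each other and have semidefinite descriptions of polynomial size [15, Lemmas 2.3, 2.5, 2.6].

A *univariate conic program* asks whether some real vector $z$ satisfies
$$A_i(z)\in\mathcal P_d,\qquad B_i(z)\in\mathcal M_d\qquad(i\in I),\tag{1}$$
where $I$ is finite and the $A_i,B_i$ are rational affine maps. We take a common even degree $d\ge2$. This is no restriction, since we can append zero coefficients and free higher moments.

Linear inequalities are the case of constant polynomials. Furthermore,
$$\begin{bmatrix}z_1&z_2\\ z_2&z_3\end{bmatrix}\succeq0\iff z_1+2z_2t+z_3t^2\in\mathcal P_2\ \text{ and }\ z_3+2z_2t+z_1t^2\in\mathcal P_2 .$$
Thus (1) contains every SDP with blocks of size at most two, and hence every second-order cone program. It also contains polynomial games. As shown in [15], $\operatorname{val}(P)\le0$ exactly when there is a vector $m$ with
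$$m\in\mathcal M_d,\qquad m_0=1,\qquad -\sum_{k,l}P_{kl}\,m_l\,x^k\in\mathcal P_d,\tag{2}$$
where the $P_{kl}$ are the coefficients of $P$. Our goal is to reduce (1) to (2). The constraints of (1) cannot simply be merged into one of the same kind.

*Example 2.1:* The cone $\mathcal M_2\times\mathbb R_+$ is not a linear image of a linear section of any $\mathcal M_d$. Indeed, a nonzero polynomial has finitely many zeros, so every proper face of $\mathcal M_d$ is polyhedral. This property passes to linear sections and linear images. However, the proper face $\mathcal M_2\times\{0\}$ is not polyhedral.

### B. Earlier results and approaches

Laraki and Lasserre [13] extended Parrilo's method to semialgebraic strategy sets. Those games are NP-hard when the dimension grows, as noted in [15]. For polynomial games on the square, we know of no earlier hardness result beyond those inherited from matrix games.

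The closest converses concern semidefinite games, whose strategies are density matrices. Ickstadt, Theobald and Tsigaridas [12] extended Dantzig's construction to these games. With Elliott [8], they proved an equivalence with SDP under a constraint qualification. Both constructions combine constraints in block-diagonal form, an operation that Example 2.1 rules out for moment cones. Deeper obstructions based on faces appear in Fawzi [10].

Tarasov and Vyalyi [18] reduced the comparison of arithmetic circuits to SDP feasibility. Etessami and Yannakakis [9] proved PosSLP-hardness of finding a point near a three-player Nash equilibrium, and emphasized the difference between this task and finding approximate best responses. Asadi and Chatterjee [3] recently proved PosSLP-hardness for the value of concurrent stochastic games.

We borrow several ideas. Repeated squaring in SDP is Khachiyan's example, and doubly exponential bounds on solutions and infeasibility gaps appear in [16]. Related reductions from feasibility to strict feasibility are given in [14]. Bodirsky, Loho and Skomra [5] fix a doubly exponential constant by combining a squaring chain with its dual, and then use it as a formal parameter. Our auxiliary game combines their idea with Dantzig's symmetrization. Localizing a payoff by polynomials that vanish at prescribed points goes back at least to Gale and Gross [11].

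### C. A normal form

We use the following consequence of effective quantifier elimination [4, Chapter 14] and Cauchy's bound on roots.

*Theorem 2.2:* Let $E\subseteq\mathbb R$ be defined by an existential formula of length $\ell$, whose atoms are equations and inequalities of degree at most two with integer coefficients. Every nonzero boundary point $v$ of $E$ satisfies
$$2^{-2^{\operatorname{poly}(\ell)}}\le|v|\le2^{2^{\operatorname{poly}(\ell)}},$$
where the polynomial is universal.

Membership in $\mathcal P_d$ or $\mathcal M_d$ has such a formula of polynomial length: write each positive semidefinite matrix in its description as $VV^T$. Below, $\Delta(J)$ denotes the set of probability vectors on a finite set $J$.

*Lemma 2.3:* Problem (1) reduces in polynomial time to deciding whether some $a\in\Delta(J)$ satisfies
$$\sum_{j\in J}a_jp_{ij}\in\mathcal P_d,\qquad\sum_{j\in J}a_jm_{ij}\in\mathcal M_d\qquad(i\in I),\tag{3}$$
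for given rational polynomials $p_{ij}$ and rational vectors $m_{ij}$.

*Proof:* Apply Theorem 2.2 to the set of $v$ for which (1) has a solution with $\|z\|_1\le v$. This gives a polynomially bounded $n$ such that a feasible program has a solution with $\|z\|_1\le2^{2^n}$.

Set $\theta_0=1/2$, add variables $\theta_1,\dots,\theta_n$, and require $t^2-2\theta_{k-1}t+\theta_k\in\mathcal P_d$ for each $k$. Evaluation at a small $t>0$ shows inductively that every $\theta_k$ is positive. The choice $\theta_k=2^{-2^k}$ satisfies these constraints.

Now multiply the constant terms of the original maps by $\theta_n$. A solution of the new program yields the solution $z/\theta_n$ of (1). Conversely, if (1) is feasible, the new program has a solution in the $\ell_1$ ball of radius two. Writing the unknown as a convex combination of the vertices of this ball gives (3). ■

### D. Scaled games

We next encode (3) in a game that can be played on arbitrarily short intervals.

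A *scaled game* consists of a finite nonempty set $J$ of *labels*, a disjoint finite set $I$ of *blocks*, an integer $D\ge1$, and polynomials $G_{\alpha\beta}\in\mathbb Q[u,v]$ for $\alpha,\beta\in T:=J\cup I$. Its size is its encoding length, with $D$ written in unary.

We say that Player 2 *wins at scale* $\eta\in(0,1)$ if there are $a\in\Delta(J)$ and a measure $\sigma$ on $I\times[-\eta,\eta]$, with $|\sigma|\le\eta^{-D}$, such that the function
$$g(\alpha,u):=\sum_{j\in J}a_jG_{\alpha j}(u,\eta)+\int G_{\alpha i}(u,v)\,d\sigma(i,v)$$
satisfies
$$g(j,\eta)\le-\eta^D\quad(j\in J),\qquad g(i,u)\le-\eta^D\quad(i\in I,\ u\in\mathbb R).\tag{4}$$
Thus labels are always played at the position $\eta$, while blocks carry a continuous choice. Player 1 wins at scale $\eta$ if Player 2 does so in the game $G^\dagger_{\alpha\beta}(u,v):=-G_{\beta\alpha}(v,u)$.

*Lemma 2.4:* From (3) one can compute in polynomial time a scaled game and a polynomially bounded integer $n$ with the following property. At every scale $\eta\le2^{-2^n}$, Player 2 wins if (3) is feasible, and Player 1 wins if it is infeasible.

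*Proof:* For a polynomial $p$ of degree at most $d$, define the symmetric polynomial
$$p^\#(u,v)=(u^2+v^2)^d\,p\!\left(\frac{2uv}{u^2+v^2}\right).$$
The map $v\mapsto2\eta v/(\eta^2+v^2)$ sends $\mathbb R$ into $[-1,1]$, and restricts to a homeomorphism from $[-\eta,\eta]$ onto $[-1,1]$. Given a measure $\sigma_i$ on $[-1,1]$, pull it back by this homeomorphism and divide by $(\eta^2+v^2)^d$. The resulting measure $\sigma_i^\eta$ satisfies
$$\int p^\#(\eta,v)\,d\sigma_i^\eta(v)=\int p\,d\sigma_i,\qquad|\sigma_i^\eta|\le\eta^{-2d}|\sigma_i|.\tag{5}$$

Consider the space of tuples $\pi=(\pi_i)_{i\in I}$ of polynomials of degree at most $d$, with the $\ell_1$ norm on coefficients. Let $\pi^{(j)}$ run through the vertices of its unit ball. By repeating vertices, or columns of (3), we may index both by the same set $J$. Set $D=2d+1$, and for $j,j'\in J$ and $i,i'\in I$ define
$$\begin{aligned}G_{jj'}&=-\sum_i\langle\pi_i^{(j)},m_{ij'}\rangle-v,&\qquad G_{ji}&=(\pi_i^{(j)})^\#,\\ G_{ij}&=-p_{ij}^\#-v(u^2+v^2)^d,&G_{ii'}&=0.\end{aligned}$$

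Suppose that $a$ solves (3), and let $\sigma_i$ have moments $\sum_ja_jm_{ij}$. Player 2 uses $a$ and the measures $\sigma_i^\eta$. Their total mass is at most $\eta^{-D}$, provided that $2^{2^n}\ge\max_j\sum_i|(m_{ij})_0|$. By (5), $g(j,\eta)=-\eta$. The nonnegativity constraints give $g(i,u)\le-\eta(u^2+\eta^2)^d\le-\eta^D$. So Player 2 wins.

Suppose now that (3) is infeasible. The compact image of $\Delta(J)$ can then be strictly separated from $\mathcal P_d^I\times\mathcal M_d^I$. The separating functional consists of measures $\sigma_i$ and nonnegative polynomials $\pi_i$. After adding a small positive constant to each $\pi_i$ and rescaling, we obtain $\gamma>0$ with
$$\begin{gathered}\|\pi\|_1\le1,\qquad\sum_i|\sigma_i|\le1,\qquad\pi_i-\gamma\in\mathcal P_d\quad(i\in I),\\ \sum_i\Big(\langle\pi_i,m_{ij}\rangle+\int p_{ij}\,d\sigma_i\Big)\le-\gamma\quad(j\in J).\end{gathered}$$
These conditions involve the $\sigma_i$ only through their moments, and the supremum of the admissible $\gamma$ lies in $(0,1]$. By Theorem 2.2, we may take $\gamma\ge3\cdot2^{-2^n}$, with $n$ a fixed polynomial in the input length.

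Player 1 uses the measures $\sigma_i^\eta$ and a vector $a$ with $\sum_ja_j\pi^{(j)}=\pi$. Against a label at position $\eta$, the payoff is at least $\gamma-2\eta\ge\eta^D$. Against $(i,v)$, it is $\pi_i^\#(\eta,v)\ge\gamma\eta^{2d}\ge\eta^D$. So Player 1 wins. ■

### E. Polynomial reformulation

Fix a scaled game and an integer $K$ at least as large as its size. Set
$$L=100D,\qquad M=70D,\qquad N=5000D.$$
We call the elements of $T$ *main types*. We add $2K+1$ *auxiliary types*: counters $c_1,\dots,c_K$, tests $s_1,\dots,s_K$, and a guard $o$. Let $q$ be the total number of types, and let $X$ be the set of pairs $(\alpha,u)$ with $\alpha$ a type and $u\in[-2,2]$. Define
$$C_0=L2^{L+1},\qquad C_1=(2q)^{2qN},\qquad\tau=2^{-K-1},\qquad\rho=\frac{\tau}{4C_0C_1}.$$

For a measure $\omega$ on $X$, let $\lambda$ be its total mass on main types. Let $e_k$ be its mass on type $c_k$, and put $e_0=\rho\lambda$. The following expressions are linear in $\omega$, and so define a kernel $Q$ on $X\times X$:
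$$\begin{aligned}Q((\alpha,u),\omega)&=Lu^{L-1}e_K-(L-1)u^L\lambda\qquad(\alpha\in T),\\ Q((s_k,u),\omega)&=2ue_{k-1}-u^2\lambda-e_k,\\ Q((o,u),\omega)&=e_1+\dots+e_K-\lambda,\\ Q((c_k,u),\omega)&=0.\end{aligned}\tag{6}$$
The auxiliary game is
$$S(\xi,\xi')=Q(\xi,\xi')-Q(\xi',\xi).$$
It is a symmetrization of the problem of minimizing $e_K^L$ subject to $e_k\ge e_{k-1}^2$ and $\sum_{k\ge1} e_k\le1$, as one sees by setting $\lambda=1$ and maximizing (6) over $u$.

We record some immediate properties. The kernel $S$ satisfies $|S|\le C_0$ and does not distinguish between main types. If $\xi$ is a test or the guard, then $S(\xi,\omega)=Q(\xi,\omega)$. If $\xi$ has a main type, these two quantities differ by a term independent of $\xi$. Finally, for $\alpha,\beta\in T$ and $|v|\le1$,
$$|S(\xi,(\beta,v))-S(\xi,(\alpha,0))|\le L|v|^{L-1}.\tag{7}$$

The scaled game enters as a perturbation. Let $\chi(\alpha,u)$ equal $u^M$ for labels and $1$ for blocks. For main types $\alpha,\beta$, put
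$$R((\alpha,u),(\beta,v))=\chi(\alpha,u)\,\chi(\beta,v)\,G_{\alpha\beta}(u,v),$$
and let $R=0$ if either type is auxiliary.

To fit all types into one interval, assign to them distinct nodes $t_\alpha\in\{0,1/q,\dots,(q-1)/q\}$. Let $\Lambda_\alpha$ be the corresponding Lagrange polynomials, and set $w_\alpha=\Lambda_\alpha^N$ and $W=\sum_\alpha w_\alpha$. Since $\sum_\alpha\Lambda_\alpha=1$ and $N$ is even, we have $W\ge q^{-N}$. Each $x\in[-1,1]$ thus determines a probability measure on $X$,
$$\Phi x=\sum_\alpha\frac{w_\alpha(x)}{W(x)}\,\delta_{(\alpha,\,x-t_\alpha)}.$$
We extend $\Phi$ to measures by integration. For $\beta\ne\alpha$ we have $|\Lambda_\beta(x)|\le(2q)^q|x-t_\alpha|$. Therefore, in total variation norm,
$$\|\Phi(t_\alpha+u)-\delta_{(\alpha,u)}\|\le C_1|u|^N.\tag{8}$$

The payoff of our game is
$$P(x,y)=W(x)\,W(y)\,(S+R)(\Phi x,\Phi y).\tag{9}$$
The denominators cancel, so $P$ is a polynomial with rational coefficients, computable in time polynomial in $K$. Since $S$ is skew-symmetric, replacing $G$ by $G^\dagger$ replaces $P$ by $P^\dagger$.

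### F. Symmetry and the choice of scale

The game $S(\Phi x,\Phi y)$ is skew-symmetric, so its value is exactly zero despite the interpolation errors. We show that each of its optimal strategies selects a very small scale.

Define $b_0=\rho$ and $b_k=(1+\tau)b_{k-1}^2$, and put $b=b_K$ and $r=b^{1/10}$. Since $(1+\tau)^{2^K}<2$ and $\rho\le1/16$,
$$\rho^{2^K}\le b\le2\rho^{2^K},\qquad4b\le2^{-2^K}.\tag{10}$$

**Convention.** In the estimates of this subsection and the next, $O(\cdot)$ and $\Omega(\cdot)$ hide positive factors between $2^{-\operatorname{poly}(K)}$ and $2^{\operatorname{poly}(K)}$, for a universal polynomial. In particular, $S$, $R$, $G$ and their first derivatives are $O(1)$ on their bounded domains in $X\times X$. By (10), the factor $b^{-1/10}$ exceeds every hidden factor once $K\ge K_0$, where $K_0$ is an absolute constant. We assume $K\ge K_0$ throughout.

We first need an explicit comparison strategy. Fix a label $j_0$, and let
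$$\mu_1=\delta_{t_{j_0}}+\sum_{k=1}^Kb_k\delta_{t_{c_k}}+b^L\delta_{t_o},\qquad\omega_1=\Phi\mu_1.$$
All atoms of $\mu_1$ lie at nodes, where $\Phi t_\alpha=\delta_{(\alpha,0)}$.

*Lemma 2.5:* For $\xi=(\alpha,u)\in X$,
$$S(\xi,\omega_1)\le\begin{cases}-b^2&\text{if $\alpha$ is a test or the guard},\\ -b^L&\text{if $\alpha$ is a counter},\\ 2b^L&\text{if }\alpha\in T,\\ -u^L&\text{if $\alpha\in T$ and }|u|\ge2b.\end{cases}$$

*Proof:* A test receives $2ub_{k-1}-u^2-b_k\le b_{k-1}^2-b_k\le-\tau b/2\le-b^2$. The guard receives $\sum_{k\ge1}b_k-1\le-1/2$, and a counter receives $-b^L$. A main type receives
$$Lu^{L-1}b-(L-1)u^L+b^L.$$
This is maximized at $u=b$, where it equals $2b^L$. For $|u|\ge2b$, it is at most $(2-L/2)u^L$. ■

Now let $\mu_0$ be an optimal strategy of Player 2 in the game $S(\Phi x,\Phi y)$. Put $\omega_0=\Phi\mu_0$ and $f(x)=S(\Phi x,\omega_0)$. Then $f\le0$. Skew-symmetry gives $\int f\,d\mu_0=0$, so $f$ vanishes on the support of $\mu_0$.

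Let $U$ be the union of the disjoint intervals $[t_\alpha-r,t_\alpha+r]$ over $\alpha\in T$. For $\eta>0$, write
$$\psi(u)=\eta^L-L\eta u^{L-1}+(L-1)u^L.$$
We have $\psi(\eta)=0$ and $\psi'(u)=L(L-1)u^{L-2}(u-\eta)$. Thus $\psi$ decreases to the left of $\eta$ and increases to the right, and
$$\begin{aligned}\psi(u)&\ge(\eta/2)^{L-2}\varepsilon^2&&\text{if }|u-\eta|\ge\varepsilon\text{ and }0<\varepsilon\le\eta/2,\\ \psi(u)&\ge u^L&&\text{if }|u|\ge2\eta.\end{aligned}\tag{11}$$

*Lemma 2.6:* There is $\eta\in[b/4,4b]$ such that:

(a) $\omega_0(T\times\{|v|>r\})\le2b^{90D}$ and $\mu_0(U)\ge1/4$;

(b) $f(t_\alpha+u)\le-\psi(u)/3+O(b^{5L})$ for all $\alpha\in T$ and $|u|\le r$;

(c) every point of $U$ in the support of $\mu_0$ has the form $t_\alpha+v$, with $\alpha\in T$ and $|v-\eta|\le b^{2L}$.

*Proof:* Let $\lambda$ and $e_k$ refer to $\omega_0$. We have $S(\omega_0,\omega_1)=-\int f\,d\mu_1\ge0$. Lemma 2.5 therefore gives
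$$b^2\,\omega_0(\text{tests and guard})+\int_{T\times\{|v|\ge2b\}}v^L\,d\omega_0\le2b^L\lambda.\tag{12}$$
The inequality $f(t_o)\le0$ says that $\sum_{k\ge1}e_k\le\lambda$. Hence $1\le2\lambda+2b^{L-2}$, and so $\lambda\ge1/3$.

By (12), the mass of $T\times\{|v|>r\}$ is at most $2b^L/r^L=2b^{90D}$. The remaining main mass is at least $1/4$ and can come only from points of $U$. This proves (a).

Inequality (12) also shows that $T\times\{|v|\ge2b\}$ has mass less than $\lambda$. Thus the support of $\mu_0$ contains a point $t_{\alpha_0}+v_0$, with $\alpha_0\in T$ and $|v_0|\le2b$.

Set $\eta=e_K/\lambda$. To bound it from below, let $b_0^-=\rho$ and $b_k^-=(1-\tau)(b_{k-1}^-)^2$. We claim that $e_k\ge\lambda b_k^-$, which holds for $k=0$. Assume it for $k-1$, and take $u=b_{k-1}^-\le\rho$. By (6) and (8),
$$0\ge f(t_{s_k}+u)\ge\lambda u^2-e_k-C_0C_1u^N\ge\lambda u^2-e_k-\tau u^2/4.$$
Since $\lambda\ge1/3$, the claim follows. Consequently,
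$$\eta\ge(1-\tau)^{2^K}\rho^{2^K}\ge\rho^{2^K}/2\ge b/4.$$

Next, $r^N=b^{5L}$. So (6) and (8) give a number $\kappa$, independent of $\alpha$ and $u$, such that
$$f(t_\alpha+u)=\kappa-\lambda\psi(u)+O(b^{5L})\qquad(\alpha\in T,\ |u|\le r).\tag{13}$$
Suppose that $\eta>4b$. Then $\psi(v_0)-\psi(3b)\ge\psi(2b)-\psi(3b)\ge b^L$. Since $f(t_{\alpha_0}+v_0)=0$, equation (13) yields
$$f(t_{\alpha_0}+3b)\ge b^L/3-O(b^{5L})>0,$$
a contradiction. Thus $\eta\le4b\le r$.

Taking $u=\eta$ in (13) now gives $\kappa\le O(b^{5L})$, which proves (b). At a support point $t_\alpha+v\in U$, part (b) gives $\psi(v)=O(b^{5L})$. If $|v-\eta|>b^{2L}$, then (11) would give $\psi(v)=\Omega(b^{5L-2})$. This proves (c). ■

### G. The value of the game

We do not know $\eta$ exactly. This causes no difficulty, because the games of Lemma 2.4 have the same winner at all small scales.

*Lemma 2.7:* Let $K$ be at least $K_0$ and at least the size of the scaled game. If Player 2 wins at every scale $\eta\le2^{-2^K}$, then the payoff (9) has negative value. If Player 1 wins at every such scale, it has positive value.

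*Proof:* The second statement is the first one applied to $G^\dagger$. For the first, take $\eta$ from Lemma 2.6. By (10), there are $a,\sigma,g$ as in (4). Both $g$ and $\partial g/\partial u$ are $O(b^{-D})$ on $T\times[-2,2]$.

Let $\lambda_0=\mu_0(U)\ge1/4$, and let $\tilde\sigma$ be the image of $\sigma$ under $(i,v)\mapsto t_i+v$. Define
$$\mu=\mu_0|_{U^c}+\lambda_0\sum_{j\in J}a_j\delta_{t_j+\eta}+\lambda_0\eta^M\big(\tilde\sigma-|\sigma|\delta_{t_{j_0}}\big)+b^{42D}\mu_1.\tag{14}$$
This measure is nonnegative, since $\eta^M|\sigma|\le\eta^{69D}\le b^{42D}$, and it has mass $O(1)$. It suffices to show that
$$(S+R)(\Phi x,\Phi\mu)<0\qquad\text{for all }x\in[-1,1].\tag{15}$$

We first estimate the contribution of $S$. Recall that $S$ does not distinguish between main types. By Lemma 2.6(c) and (8), replacing $\mu_0|_U$ by the second term of (14) changes each payoff by $O(b^{2L})$. By (7) and (8), the third term contributes $O(b^{69D+L-1})$. Hence, uniformly in $\xi\in X$,
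$$S(\xi,\Phi\mu)=S(\xi,\omega_0)+b^{42D}S(\xi,\omega_1)+O(b^{160D}).\tag{16}$$

We next estimate the contribution of $R$. The measures $\mu_1$ and $\delta_{t_{j_0}}$ contribute nothing, because $\chi(j_0,0)=0$. By Lemma 2.6(a), $\Phi(\mu_0|_{U^c})$ has mass at most $2b^{90D}$ on main types. Applying (8) to the remaining terms gives, for $\xi$ of main type,
$$R(\xi,\Phi\mu)=\chi(\xi)\big[\lambda_0\eta^Mg(\xi)+O(b^{90D})\big].\tag{17}$$

Put $H(\xi)=(S+R)(\xi,\Phi\mu)-S(\xi,\omega_0)$. The left side of (15) then equals $f(x)+H(\Phi x)$. Combining (4), (16), (17) and Lemma 2.5 shows that $H(\alpha,u)<0$ in each of the following cases.

- If $\alpha$ is auxiliary, then $H\le-b^{142D}+O(b^{160D})$.
- If $\alpha$ is a block, then $H\le-\Omega(b^{71D})+O(b^{90D})$.
- If $\alpha$ is a label and $|u|>r$, then $H\le-b^{52D}+O(b^{69D})$.
- If $\alpha$ is a label and $|u-\eta|\le b^{3D}$, then $g(\alpha,u)\le-\eta^D+O(b^{2D})$ and $u^M=\Omega(b^{70D})$. Thus $H\le-\Omega(b^{141D})+O(b^{142D})$.

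Since $f\le0$, inequality (15) holds whenever all atoms of $\Phi x$ fall under these cases.

Otherwise, $x=t_j+u$ for a label $j$, with $|u|\le r$ and $|u-\eta|>b^{3D}$. By (8), $H(\Phi x)=H(j,u)+O(b^{5L})$. Lemma 2.6(b) then gives
$$f(x)+H(\Phi x)\le-\psi(u)/3+O(u^Mb^{69D})+O(b^{142D}).$$
If $|u|\le2\eta$, then (11) gives $\psi(u)=\Omega(b^{106D})$, while the error terms are $O(b^{139D})$. If $|u|>2\eta$, then (11) gives $\psi(u)\ge u^M\eta^{30D}\ge\eta^{100D}$, which again dominates both error terms. This proves (15). ■

We now have all the parts of the main result.

**Theorem 2.8:** *There is a polynomial-time algorithm that, given a rational univariate conic program (1), outputs $P\in\mathbb Z[x,y]$ such that*
$$\operatorname{val}(P)<0\ \text{ if (1) is feasible},\qquad\operatorname{val}(P)>0\ \text{ if (1) is infeasible}.$$
*Consequently, feasibility of (1) and the problem of deciding whether a polynomial game on the square has $\operatorname{val}(P)\le0$ are polynomial-time many-one equivalent.*

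*Proof:* Apply Lemmas 2.3 and 2.4. Let $K$ be the maximum of $K_0$, the integer $n$ of Lemma 2.4, and the size of the scaled game. Output (9), multiplied by a positive common denominator of its coefficients. Lemma 2.7 gives the stated signs. The reverse reduction is (2). ■

### H. Approximating the optimal strategies

A numerical solution of the SDP gives strategies whose guarantees are close to the value. Finding a strategy that is close to an optimal one is as hard as the exact problem.

**Theorem 2.9:** *The following problem is polynomial-time Turing equivalent to feasibility of (1): given a polynomial game on the square, find a rational number within $1/3$ of the mean of some optimal strategy of Player 1.*

*Proof:* Take $P$ from Theorem 2.8, and let
$$P'(x,y)=(1+x)\,P(2x^2-1,y).\tag{18}$$

Suppose that $\operatorname{val}(P)<0$. If $\mu$ is optimal for Player 2 in $P$, then $P'(x,\mu)\le(1+x)\operatorname{val}(P)$. The action $x=-1$ guarantees zero, so it is the unique optimal strategy of Player 1 in $P'$.

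Suppose that $\operatorname{val}(P)>0$. Pull an optimal strategy of Player 1 back to $[0,1]$ by the map $x\mapsto2x^2-1$, and divide it by $1+x$. This shows that $\operatorname{val}(P')>0$. Now assume that an optimal strategy in $P'$ gives positive mass to $[-1,0)$. Move the mass at each $x<0$ to $-x$, multiplying it by $(1+x)/(1-x)<1$. All payoffs are unchanged and the total mass decreases. Renormalizing improves the guarantee, a contradiction. Thus every optimal strategy of Player 1 is supported in $[0,1]$.

The mean is $-1$ in the first case and nonnegative in the second, so accuracy $1/3$ decides feasibility.

Conversely, the moments of the optimal pairs $(\nu,\mu)$ of any polynomial game are described by a program of the form (1). It requires that both measures have mass one, and that $P(\nu,\cdot)-\gamma$ and $\gamma-P(\cdot,\mu)$ belong to $\mathcal P_d$ for a common variable $\gamma$. Adding a bound on the first moment of $\nu$ and bisecting solves the approximation problem. ■

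## III. EXAMPLES

The first example gives lower bounds that need no complexity assumption. The second identifies familiar problems that an exact algorithm for polynomial games would solve.

*Example 3.1:* Take the scaled game with one label, no blocks, $D=1$ and $G=1$. Player 1 wins at every scale. For large $K$, let $P_K$ be the payoff (9) with denominators cleared. Here $N$ is constant and $q=2K+2$, so the degree of $P_K$ is at most a constant times $K$. Its coefficients have length polynomial in $K$. We claim that
$$0<\operatorname{val}(P_K)<2^{-2^K}.$$
The lower bound is Lemma 2.7. For the upper bound, let Player 2 use $\mu_1/|\mu_1|$. We have $R(\cdot,\omega_1)=0$, and $W=1$ at the nodes. By Lemma 2.5, every payoff is then at most $2^{\operatorname{poly}(K)}b^L$, and the claim follows from (10).

By Cauchy's bound, every nonzero integer polynomial that vanishes at $\operatorname{val}(P_K)$ has a coefficient of absolute value at least $2^{2^K}-1$. Hence no polynomial-time algorithm can always output the minimal polynomial of the value, with its coefficients in binary.

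Now apply (18) to $P_K$. The resulting game has positive value at most $2\operatorname{val}(P_K)$. The action $x=-1$ therefore guarantees the value to within $2^{1-2^K}$. Yet it lies at distance at least one from the support of every optimal strategy of Player 1.

*Example 3.2:* For positive integers $a_1,\dots,a_k,h$, the inequality $\sum_i\sqrt{a_i}\ge h$ holds exactly when the constraints $z_i^2\le a_i$ and $\sum_iz_i\ge h$ are feasible. This is a program of the form (1).

More generally, PosSLP reduces to deciding whether $v_1\ge v_2$, where $v_1,v_2$ are computed from the constant $1$ by circuits with the operations $x+y$ and $x^2/2$ [18, Theorem 3]. Following [18], the value of such a circuit is the minimum of its output variable subject to $z_0\ge1$ and one inequality for each gate,
$$z_i\ge z_j+z_k\qquad\text{or}\qquad z_i\ge z_j^2/2.$$
This SDP is strictly feasible and has blocks of size at most two. Its ordinary dual therefore attains the same value, and has the same block sizes.

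Combine the dual constraints for $v_1$ with the primal constraints for $v_2$, and require the dual objective to be at least the primal one. The result is a program (1) that is feasible exactly when $v_1\ge v_2$. So both the sign problem of Theorem 2.8 and the approximation problem of Theorem 2.9 are PosSLP-hard.

## IV. EXTENSIONS AND GENERALIZATIONS

### A. Unions of intervals

The method of [15] also applies to finite unions of intervals and to discrete-continuous games. For the sign of the value, these variants are no harder than the game on the square.

More generally, let each player have finitely many disjoint compact intervals with rational endpoints, possibly single points. Allow a different polynomial payoff with rational coefficients on each pair of intervals. The statement that the value is at most zero is a program of the form (1). It has one moment vector for each interval of Player 2, with masses summing to one, and one nonnegativity constraint for each interval of Player 1. Theorem 2.8 converts it in polynomial time into a single polynomial game on the square.

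### B. A theorem of the alternative

Given a rational program (1), compute $P$ by Theorem 2.8 and write down (2) for $P^\dagger$. Since $\operatorname{val}(P)\ne0$, exactly one of the two programs is feasible. Thus every rational univariate conic program has an exact alternative of polynomial size, consisting of one nonnegativity constraint, one moment constraint and a normalization. This holds even for weakly infeasible programs. Ramana [17] constructed exact alternatives within the larger class of all semidefinite programs.

## V. CONCLUSIONS AND FUTURE WORK

We have shown that exact solution of polynomial games on the square requires the full power of univariate sum of squares and moment programming. The sign of the value can be decided in polynomial time if and only if feasibility of all programs (1) can. The same is true of locating the mean of an optimal strategy to within $1/3$. These results place no obstacle to approximating the value to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

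Our reduction does not cover semidefinite programs with arbitrary matrix blocks, and we leave open whether those also reduce to games on the square. It also uses a continuum of actions for both players. It would be interesting to know whether the same hardness holds when one player has only finitely many actions.
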